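\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\eul}{\mathrm{e}}

\title{Submodularity on Hypergraphs:\\ A Pigeonhole Proof for Sequence-Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the order of selected items matters, one can score a sequence by applying a monotone submodular function to the edges it induces in a directed graph or hypergraph. Mitrovic, Feldman, Krause and Karbasi showed that selecting edges greedily gives a constant factor approximation when degrees and edge sizes are bounded. Their proof, like a later and sharper one, follows the surviving part of an optimal solution through the run of the algorithm.

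In this paper, we give a proof that needs no such bookkeeping. We sort all the edges once by marginal value, bound the gain of each iteration by the pigeonhole principle, and take an average. The argument covers graphs and hypergraphs together and yields the original guarantees for all values of the parameters. It also recovers the known improvement by a factor of $\eul/(\eul-1)$.
\end{abstract}

\section{Introduction}

\subsection{Preliminaries and Related Work}

Let $h$ be a real function on the subsets of a finite set $E$, and write $h(e \mid A) = h(A \cup \{e\}) - h(A)$. The function $h$ is \textbf{monotone} and \textbf{submodular} exactly when
\begin{equation} \label{eq:diminishing}
  h(e \mid A) \geq h(e \mid B) \geq 0
  \qquad \text{for all } A \subseteq B \subseteq E \text{ and } e \in E .
\end{equation}
For such a function and any $O, S \subseteq E$, adding the elements of $O$ to $S$ one at a time gives the standard inequality \citep{nemhauser78}
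\begin{equation} \label{eq:union}
  h(O) \leq h(S \cup O) \leq h(S) + \sum_{e \in O} h(e \mid S) .
\end{equation}
We use no other facts about submodularity.

\citet{tschiatschek17} proposed scoring sequences by a submodular function of the edges of a directed graph, and treated the acyclic case. \citet{mitrovic18} handled general graphs and hypergraphs with the algorithms Sequence-Greedy and Hyper Sequence-Greedy. For sequences of length $k$, maximum in-degree $d$ and edges of size at most $r$, their main theorems give the respective approximation ratios
\begin{equation} \label{eq:original}
  \frac{1 - \eul^{-(1 - 1/k)}}{2d + 1}
  \qquad \text{and} \qquad
  \frac{1 - \eul^{-(1 - r/k)}}{rd + 1} .
\end{equation}
The closest later work is that of \citet{mitrovic19}, who extended the model to adaptive and weakly submodular objectives. Their analysis also removes the factor $1 - 1/\eul$ from the limits of~\eqref{eq:original}. It is the only other proof of these guarantees that we know of.

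Two classical ideas appear in our proof. Bounding the optimum by the largest marginal values with respect to a fixed set is the online bound used by \citet{leskovec07}. Letting each greedy step pay for a group of $p$ elements underlies the analysis of the greedy algorithm on $p$-systems \citep{jenkyns76,korte78,fisher78,calinescu11}. We invoke no theorem from these papers.

\subsection{Problem Description}

An instance consists of a directed graph $G = (V,E)$, possibly with self-loops, a monotone submodular function $h \colon 2^E \to \mathbb{R}_{\geq 0}$, and an integer $k \geq 1$. Sequences never repeat a vertex. A sequence $\sigma$ \textbf{induces} an edge $(u,v)$ if it contains both $u$ and $v$, with $u$ no later than $v$. Writing $E(\sigma)$ for the set of induced edges, we wish to maximize
\[
  f(\sigma) = h\big(E(\sigma)\big)
  \qquad \text{subject to } |\sigma| \leq k .
\]
Appending vertices to $\sigma$ removes no edge from $E(\sigma)$, so it cannot decrease $f$. We denote an optimal sequence by $\sigma^*$ and the maximum in-degree, counting self-loops, by $d = d_{\mathrm{in}}$. We assume $E \neq \varnothing$, so that $d \geq 1$.

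\subsection{Our Contributions}

Our contribution is a simpler proof of~\eqref{eq:original}. The algorithms and the count of edges by in-degree come from \citet{mitrovic18}, and the improved constant is due to \citet{mitrovic19}.

Both earlier proofs study a hybrid solution, made of the edges induced so far and the optimal edges that can still be selected. Both bound the value this hybrid loses in one iteration and add up the losses. The first proof then derives a recurrence, solves it by induction, and ends with three cases. The second, even when specialized to the non-adaptive setting, needs a separate bound on the final hybrid and a further argument to combine it with the losses.

Here there is no hybrid solution and no recurrence, and we never ask when an optimal edge is lost. We analyze the run of the algorithm with one pigeonhole lemma, which does not mention $\sigma^*$. To obtain~\eqref{eq:original}, all we need to know about $\sigma^*$ is that it induces at most $dk$ edges.

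\paragraph{Paper Organization.} Section~\ref{sec:theory} recalls the algorithms and states their guarantees. Section~\ref{sec:proofs} contains the proofs, with the whole main argument in Section~\ref{sec:main}.

\section{Theoretical Results} \label{sec:theory}

\subsection{General Graphs}

Call an edge $(u,v)$ \textbf{available} for $\sigma$ if $v \notin \sigma$. Algorithm~\ref{alg:graph} repeatedly extends its sequence so as to induce the best available edge. Throughout the paper, ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{\textsf{Sequence-Greedy} \citep{mitrovic18}} \label{alg:graph}
\DontPrintSemicolon
$\sigma \gets ()$.\;
\While{$|\sigma| \leq k - 2$ and some edge is available for $\sigma$}{
  Select an available edge $(u,v)$ maximizing $h((u,v) \mid E(\sigma))$.\;
  Append $u$ to $\sigma$ unless $u = v$ or $u \in \sigma$. Then append $v$.\;
}
\Return{$\sigma$}.
\end{algorithm}

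\begin{theorem} \label{thm:graph}
Algorithm~\ref{alg:graph} achieves the approximation ratio
\[
  \frac{1 - 1/k}{2d + 1} \;\geq\; \frac{1 - \eul^{-(1 - 1/k)}}{2d + 1} .
\]
\end{theorem}

\subsection{Extension to Hypergraphs}

In a directed hypergraph, $E$ is a set of non-empty sequences, each with at most $r$ vertices. A self-loop is a sequence with one vertex. Let $\sigma \cap V(e)$ be the subsequence of $\sigma$ formed by the vertices that belong to $e$. We use the following terms.
\begin{itemize}
  \item $\sigma$ \textbf{induces} $e$ if $\sigma \cap V(e) = e$. This defines $E(\sigma)$ and $f$ as before.
  \item $e$ is \textbf{available} for $\sigma$ if $\sigma \cap V(e)$ is a proper, possibly empty, prefix of $e$. Otherwise $\sigma$ \textbf{blocks} $e$.
  \item A self-loop \textbf{enters} its only vertex, and any other edge enters all its vertices but the first. The in-degree of a vertex is the number of edges entering it, and $d$ is again the maximum in-degree.
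\end{itemize}

\begin{algorithm}[ht]
\caption{\textsf{Hyper Sequence-Greedy} \citep{mitrovic18}} \label{alg:hyper}
\DontPrintSemicolon
$\sigma \gets ()$.\;
\While{$|\sigma| \leq k - r$ and some edge is available for $\sigma$}{
  Select an available edge $e^*$ maximizing $h(e^* \mid E(\sigma))$.\;
  Append the vertices of $e^*$ that are missing from $\sigma$, in the order of $e^*$.\;
}
\Return{$\sigma$}.
\end{algorithm}

Each iteration appends at most $r$ vertices, so the output is feasible. Since the vertices of $e^*$ already present form a prefix of $e^*$, the extended sequence induces $e^*$.

\begin{theorem} \label{thm:hyper}
Let $\ell = \lfloor k/r \rfloor$. Algorithm~\ref{alg:hyper} achieves the approximation ratio
\[
  \frac{\ell}{dk + \ell}
  \;\geq\; \frac{1 - (r-1)/k}{rd + 1}
  \;\geq\; \frac{1 - \eul^{-(1 - r/k)}}{rd + 1} .
\]
\end{theorem}

Theorems~\ref{thm:graph} and~\ref{thm:hyper} contain~\eqref{eq:original}. A few more lines give exactly the constant of \citet{mitrovic19} for graphs.

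\begin{theorem} \label{thm:exact}
If $k \geq r$ and $k \bmod r \in \{0,1\}$, then Algorithm~\ref{alg:hyper} achieves the ratio $1/(rd+1)$. In particular, Algorithm~\ref{alg:graph} achieves the ratio $1/(2d+1)$ for every $k \geq 2$.
\end{theorem}

\textbf{Remarks:} \citet{mitrovic18} also run their algorithms backward, prepending vertices. This amounts to reversing every edge, running the forward algorithm, and reversing the output. Reversal exchanges in-degrees with out-degrees, so the better of the two outputs satisfies all the above bounds with $\Delta = \min\{d_{\mathrm{in}}, d_{\mathrm{out}}\}$ in place of $d$. As $k \to \infty$ the guarantee tends to $1/(r\Delta + 1)$, which implies their asymptotic guarantee $(1 - 1/\eul)/(r\Delta + 1)$.

The original pseudo-code of Algorithm~\ref{alg:hyper} says ``prefix'' where we say ``proper prefix''. If $e$ counts as a prefix of itself, the loop may reselect an induced edge forever. Our bounds hold under that reading too, from iteration $\ell$ onward. The proof only needs the selected edge to be as good as every available edge, and to be induced after the iteration.

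Finally, Theorem~\ref{thm:exact} needs some condition on $k$ beyond $k \geq r$. Take $r \geq 3$, $k = 2r - 1$ and $h(A) = |A|$. Let $E$ consist of one edge of size $r$ and self-loops on $k$ further vertices, so that $d = 1$. The algorithm may select the long edge and stop with value $1$, while the self-loops give $2r - 1 > rd + 1$.

\section{Proofs} \label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:hyper}} \label{sec:main}

Recall the claim: with $\ell = \lfloor k/r \rfloor$, the output $\sigma$ of Algorithm~\ref{alg:hyper} satisfies $f(\sigma) \geq \frac{\ell}{dk+\ell} f(\sigma^*)$. This is trivial for $\ell = 0$, so assume $\ell \geq 1$.

\begin{observation} \label{obs:count}
A sequence $\tau$ blocks at most $d|\tau|$ edges, and these include all the edges it induces.
\end{observation}
\begin{proof}
If $e$ enters no vertex of $\tau$, then either $\tau \cap V(e)$ is empty, or $e$ is not a self-loop and $\tau \cap V(e)$ is its first vertex. Either way $e$ is available. Hence every blocked edge enters one of the $|\tau|$ vertices of $\tau$. An induced edge is blocked because it is not a proper prefix of itself.
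\end{proof}

Let $\sigma_s$ be the sequence after $s$ iterations, with $\sigma_s = \sigma$ if the algorithm stops earlier. Put $S = E(\sigma_{\ell-1})$. Rank \emph{all} the edges $e \in E$ by decreasing $h(e \mid S)$, and denote these values by
\[
  w_1 \geq w_2 \geq w_3 \geq \dots \geq 0 ,
\]
where $w_i = 0$ for $i > |E|$.

\begin{lemma} \label{lem:pigeonhole}
For every $0 \leq s < \ell$, we have $f(\sigma_{s+1}) - f(\sigma_s) \geq w_{rds+1}$.
\end{lemma}
\begin{proof}
We may assume $|E| > rds$, since otherwise the right side is $0$. As $|\sigma_s| \leq rs$, the sequence $\sigma_s$ blocks at most $rds$ edges. So one of the $rds + 1$ highest ranked edges, say $e$, is available for $\sigma_s$. Since also $|\sigma_s| \leq rs \leq k - r$, the algorithm goes on to select an edge $e^*$, and
\[
  f(\sigma_{s+1}) - f(\sigma_s)
  \geq h(e^* \mid E(\sigma_s))
  \geq h(e \mid E(\sigma_s))
  \geq h(e \mid S)
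  \geq w_{rds+1} .
\]
These steps use, in order, monotonicity, the greedy rule, inequality~\eqref{eq:diminishing} with $E(\sigma_s) \subseteq S$, and the rank of $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}]
We have
\begin{equation} \label{eq:chain}
  \frac{f(\sigma^*) - f(\sigma)}{dk}
  \;\leq\; \frac{1}{dk} \sum_{i=1}^{dk} w_i
  \;\leq\; \frac{1}{rd\ell} \sum_{i=1}^{rd\ell} w_i
  \;\leq\; \frac{1}{\ell} \sum_{s=0}^{\ell-1} w_{rds+1}
  \;\leq\; \frac{f(\sigma)}{\ell} .
\end{equation}
The first inequality is~\eqref{eq:union} for $O = E(\sigma^*)$, since $h(S) \leq f(\sigma)$ and, by Observation~\ref{obs:count}, $|O| \leq dk$. The second holds because $rd\ell \leq dk$, and discarding the smallest terms cannot lower an average. For the third, cut the sum into $\ell$ groups of $rd$ consecutive terms and bound each term by the first of its group. The last is Lemma~\ref{lem:pigeonhole} summed over $s$, with $f(\sigma_0) \geq 0$ and $f(\sigma_\ell) \leq f(\sigma)$.

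Rearranging~\eqref{eq:chain} gives the ratio $\ell/(dk + \ell)$. The two comparisons in the theorem follow, also when $\ell = 0$, from $k - r + 1 \leq r\ell \leq k$ and from $x \geq 1 - \eul^{-x}$ for all real $x$:
\[
  \frac{\ell}{dk + \ell}
  = \frac{r\ell/k}{rd + r\ell/k}
  \geq \frac{1 - (r-1)/k}{rd + 1}
  \geq \frac{1 - r/k}{rd + 1}
  \geq \frac{1 - \eul^{-(1 - r/k)}}{rd + 1} . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:graph}}

View the graph as a hypergraph with $r = 2$, writing each self-loop as a one-vertex sequence. Induced edges and in-degrees are unchanged. If $e$ has last vertex $v$, then $\sigma \cap V(e)$ is a proper prefix of $e$ exactly when $v \notin \sigma$, so the two notions of availability agree as well. Thus Algorithm~\ref{alg:graph} is Algorithm~\ref{alg:hyper} with $r = 2$. The middle bound of Theorem~\ref{thm:hyper} gives the ratio $(1 - 1/k)/(2d+1)$, and $1 - 1/k \geq 1 - \eul^{-(1 - 1/k)}$. \qed

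\subsection{Proof of Theorem~\ref{thm:exact}}

If $k = r\ell$, then $\ell/(dk+\ell) = 1/(rd+1)$. Suppose that $k = r\ell + 1$, and keep the notation of Section~\ref{sec:main}. Every edge of $E(\sigma^*)$ enters its own last vertex, and only a self-loop of $E(\sigma^*)$ can end at the first vertex of $\sigma^*$. Hence $|E(\sigma^*)| \leq d(k-1) + 1 = rd\ell + 1$, and~\eqref{eq:union} gives
\[
  f(\sigma^*) \leq \big[ f(\sigma_{\ell-1}) + w_{rd\ell+1} \big] + \sum_{i=1}^{rd\ell} w_i .
\]
Since $w_{rd\ell+1} \leq w_{rd(\ell-1)+1}$, Lemma~\ref{lem:pigeonhole} bounds the bracket by $f(\sigma_\ell) \leq f(\sigma)$. The last two inequalities of~\eqref{eq:chain} bound the sum by $rd \cdot f(\sigma)$. So $f(\sigma^*) \leq (rd+1) f(\sigma)$. For $r = 2$, every $k \geq 2$ satisfies the hypothesis. \qed

\section{Conclusion}

The guarantees of Sequence-Greedy and Hyper Sequence-Greedy follow from the fact that $t$ vertices block at most $dt$ edges. For the greedy sequence, this keeps a highly ranked edge available in each iteration. For the optimal sequence, it limits the number of edges that contribute value. Both statements refer to one sorted list, so a comparison of averages completes the proof. We have treated the non-adaptive problem of \citet{mitrovic18}, and make no claim about its adaptive extension.

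\end{document}
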